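\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}
\newcommand{\dd}{d_{\mathcal D}}
\newcommand{\dg}{d_{\mathcal G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sv}{sv}

\title{Bi-Lipschitz geometric models for the Gromov--Wasserstein metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weisfeiler--Leman (WL) networks applied to the distance matrix of a point cloud in $\RR^d$ can be complete with order $d-1$ and three layers. Sverdlov, Rosen and Dym showed that distance-based message passing cannot be bi-Lipschitz for the Procrustes Matching metric, because it is controlled by the weaker Hard Gromov--Wasserstein metric. We ask whether distance-based networks preserve this weaker metric, and prove that they do if their order and depth are large enough.

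Every sufficiently deep WL network with bi-Lipschitz layers is bi-Lipschitz for the hard and the usual Gromov--Wasserstein metrics, provided its order is at least $2$ when $d\le3$, and at least $d$ otherwise. This holds on all clouds of $n$ points, with no non-degeneracy assumption. Order $2$ is optimal in space and also in the plane, where order $1$ is complete but is not bi-Lipschitz at any depth. We also show that every fixed order needs $\Omega(\log n)$ layers, and that $O(\log n)$ layers suffice at order $O(d)$. In each fixed dimension this gives a polynomial-time Euclidean embedding of the Gromov--Wasserstein metric with distortion $n^{O(\log n)}$.
\end{abstract}

\section{Introduction}
A set of $n$ points in $\RR^d$ is determined up to rigid motion by its pairwise distances. A common way to build an invariant network for molecules or shapes is therefore to feed the distance matrix to a graph neural network. The networks obtained in this way form a hierarchy: a $k$-WL model stores a feature for each $k$-tuple of points and updates these features over $T$ layers \cite{li}.

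Much is known about when these models are \emph{complete}, that is, when they separate all non-isometric point sets. Order $1$ is incomplete in $\RR^3$ \cite{pozd}, while order $d-1$ with three layers is complete in $\RR^d$ \cite{three}. See also \cite{gramnet,welnet}. A complete model may still send very different point sets to almost the same vector. To rule this out, one asks that it be bi-Lipschitz.

Sverdlov, Rosen and Dym \cite{srd} began the study of this property for point sets modulo permutations and rigid motions. They considered two metrics, Procrustes Matching (PM) and Hard Gromov--Wasserstein (Hard-GW), and proved that these are not bi-Lipschitz equivalent. They showed that $1$-WL models are upper Lipschitz for Hard-GW, and hence cannot be lower Lipschitz for PM. They then designed new models for PM, which are bi-Lipschitz in the plane, and on uniformly non-degenerate point sets when $d\ge3$.

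This leaves a basic question about the distance-based models themselves. They cannot preserve PM, but do they preserve Hard-GW? The difficulty lies in the degenerate point sets that separate the two metrics. Near a line, distant groups of points can be rotated around the line independently at a very small Hard-GW cost. Two point sets can thus be close in Hard-GW although no single rigid motion aligns them to comparable accuracy, and reconstruction in one coordinate frame cannot give a lower Lipschitz bound.

\subsection{Main Results}
We call a WL model \emph{stable} if each of its update and readout maps is bi-Lipschitz. Our main result is that sufficiently deep stable models are bi-Lipschitz for Hard-GW on all of $\RR^{d\times n}$. Order $2$ suffices when $d\le3$, and order $d$ suffices when $d\ge4$ (Theorem~\ref{thm:main}). The same follows for the usual GW metrics. It also follows that these models attain the best possible H\"older exponent for PM.

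Next, we show that bi-Lipschitzness is more expensive than completeness, in both order and depth. Planar $1$-WL models are not lower Lipschitz at any depth, even for six points (Theorem~\ref{thm:order}). The minimal order in dimensions two and three is therefore exactly two. Models of any fixed order need $\Omega(\log n)$ layers (Theorem~\ref{thm:depth}), so the complete three-layer models fail for large $n$.

Finally, we show that the depth bound is tight. At order $7d+11$, depth $O(d\log n)$ suffices (Theorem~\ref{thm:log}). For fixed $d$ this gives a model of polynomial size with distortion $n^{O(\log n)}$.

\subsection{Related work}
WL-type invariants give lower bounds on GW-type distances \cite{memoli,chen}. In our terminology these are upper Lipschitz statements, and we prove the converse inequality for Euclidean point sets. The graph networks of \cite{fsw} are bi-Lipschitz for metrics that vanish on WL-equivalent graphs, whereas Hard-GW vanishes only on isometric point sets. Max filtering \cite{maxfilter}, applied to distance matrices, gives a bi-Lipschitz embedding of Hard-GW, but each of its coordinates is a quadratic assignment problem. For general metric spaces, computing GW is NP-hard \cite{breitung}. Constant-factor algorithms for comparing two given point sets are known for additive distortion on the line \cite{hall} and for the Gromov--Hausdorff distance in the plane \cite{majhi}. We know of no earlier polynomial-time invariant shown to be bi-Lipschitz for Hard-GW on $\RR^{d\times n}$, for any $d\ge2$.

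Our proofs use several existing ideas. We work with the bijective pebble game \cite{cfi,hella}. The reflection argument in Step 6 of Theorem~\ref{thm:main} is due to Delle Rose et al.\ \cite{three}. Garc\'ia et al.\ \cite{garcia} apply that argument to exact low-rank Gram matrices in a coherent algebra, after projecting away from one distinguished point. Here such matrices have to be built from approximate data at all scales, and the alignments at different scales have to be made compatible. The recursion in Theorem~\ref{thm:log} is a metric analogue of the split-pair method for graphs of bounded rank width \cite{gn,levet}.

\subsection{Definitions}
A point set is a matrix $X\in\RR^{d\times n}$ with columns $x_1,\dots,x_n$, where $n\ge2$. Repeated points are allowed. Its distance matrix is $D_X(i,j)=\|x_i-x_j\|$. Unmarked norms are Euclidean for vectors and operator norms for matrices, and $\circ$ denotes the entrywise product of matrices. Given point sets $X,Y$, the \emph{error} of a bijection $\pi$ between two subsets of $[n]$ is
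$$\max_{i,j}|D_X(i,j)-D_Y(\pi i,\pi j)|.$$

\begin{definition}[Bi-Lipschitz invariants]
A function $\Phi:\RR^{d\times n}\to\RR^m$ is bi-Lipschitz for an invariant metric $d_*$ if there are $c,C>0$ such that
$$c\,d_*(X,Y)\le\|\Phi(X)-\Phi(Y)\|_\infty\le C\,d_*(X,Y)\qquad\text{for all }X,Y.$$
The two inequalities are called lower and upper Lipschitzness. The least possible $C/c$ is the distortion.
\end{definition}

Multisets of equally many vectors are compared by $\mathcal W_\infty(S,S')=\min_\pi\max_j\|S_j-S'_{\pi j}\|_\infty$. Pairs consisting of a vector and a multiset are compared by $\max\{\|c-c'\|_\infty,\mathcal W_\infty(S,S')\}$.

\section{Geometric metrics}
\paragraph{The Hard-GW and PM metrics} The two metrics of \cite{srd} are
$$\dd(X,Y)=\min_{\pi\in S_n}\sum_{i,j}|D_X(i,j)-D_Y(\pi i,\pi j)|,\qquad
\dg(X,Y)=\min_{\pi,R,t}\Big(\sum_i\|x_i-Ry_{\pi i}-t\|^2\Big)^{1/2},$$
where $R\in O(d)$ and $t\in\RR^d$. It is proved in \cite[Section 2]{srd} that for point sets in the unit ball,
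\begin{equation}\label{eq:holder}
\frac{\dg(X,Y)^2}{4n+2}\le\dd(X,Y)\le2n^{3/2}\dg(X,Y),
\end{equation}
and that the exponent $2$ cannot be lowered when $n\ge3$ and $d\ge2$.

\paragraph{The GW metrics} For $1\le p<\infty$ and uniform weights, the GW metric \cite{memoli} is, up to normalization,
$$\mathrm{GW}_p(X,Y)=\min_P\Big(n^{-2}\sum_{i,j,i',j'}P_{ii'}P_{jj'}|D_X(i,j)-D_Y(i',j')|^p\Big)^{1/p},$$
where $P$ ranges over doubly stochastic matrices. The next lemma transfers all our results to these metrics.

\begin{lemma}
For all $X,Y\in\RR^{d\times n}$ we have $n^{-6}\dd(X,Y)\le\mathrm{GW}_p(X,Y)\le\dd(X,Y)$.
\end{lemma}
\begin{proof}
For the upper bound, take $P$ to be a permutation matrix. For the lower bound, note that $\mathrm{GW}_p\ge\mathrm{GW}_1$. Every $P$ is a convex combination of at most $n^2$ permutation matrices, so it is entrywise at least $n^{-2}$ times one of them.
\end{proof}

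\section{$k$-WL geometric models and bi-Lipschitzness}
Let $D$ be a symmetric $n\times n$ matrix. For a tuple $v$ of indices, let $D[v]=(D(v_a,v_b))_{a,b}$, and let $v[a\gets j]$ be $v$ with its $a$-th entry replaced by $j$. A \emph{$k$-WL geometric model} of depth $T$ computes, for $v\in[n]^k$,
\begin{align*}
c^0_v&=D[v],\\
c^{t+1}_v&=\psi_t\Big(c^t_v,\ \lms\big(D[(v,j)],c^t_{v[1\gets j]},\dots,c^t_{v[k\gets j]}\big)\mid j\in[n]\rms\Big),\\
\Phi(D)&=\phi\big(\lms c^T_v\mid v\in[n]^k\rms\big).
\end{align*}
We write $\Phi(X)=\Phi(D_X)$. For $k=1$ this includes the $1$-WL geometric models of \cite{srd}. For $k\ge2$ these are the folklore WL networks on the distance matrix.

The \emph{$k$-WL test} is the same recursion with $\psi_t$ and $\phi$ replaced by identity maps. Its features are called colors. Two matrices are \emph{$(k,T)$-equivalent} if the test with $T$ rounds gives them the same output. All models of order $k$ and depth $T$ agree on such matrices.

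\paragraph{Requirements on the layers} A model is \emph{Lipschitz} if all of $\psi_t,\phi$ are Lipschitz. It is \emph{$\kappa$-stable}, where $\kappa\ge1$, if each of these maps is $\kappa$-Lipschitz and is lower Lipschitz with constant $\kappa^{-1}$ on the inputs it receives from point sets. Stable models of polynomial size can be built by sorting, as we explain in Appendix~\ref{app}.

If all maps are $\kappa$-Lipschitz, induction on the layers gives
\begin{equation}\label{eq:upper}
\|\Phi(D)-\Phi(D')\|_\infty\le\kappa^{T+1}\max_{i,j}|D(i,j)-D'(i,j)|.
\end{equation}
By permutation invariance, $\Phi$ is then upper Lipschitz for $\dd$, as observed for $k=1$ in \cite{srd}. We now give two obstructions to lower Lipschitzness. The first concerns the order.

\begin{theorem}\label{thm:order}
Let $d\ge2$ and $n\ge6$. No Lipschitz $1$-WL geometric model, of any depth, is lower Lipschitz for $\dd$.
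\end{theorem}
\begin{proof}
For small $s>0$, put $a=(1,s)$, $b=(2,s)$, $b'=(2,-s)$ and $c=(0,3)$. Let $X_s$ consist of $\pm a,\pm b,\pm c$ and $n-6$ copies of the origin. Let $Y_s$ be the same with $b'$ in place of $b$.

In both distance matrices, round the distances between the first two antipodal pairs to $1$ or $3$. This changes the entries by $O(s^2)$. Divide the points into four groups: the three antipodal pairs and the copies of the origin. After rounding, the multiset of entries from a point of one group to all points of a second group depends only on the two groups, and it is the same in both matrices. By induction, the color of a point in each round depends only on its group. The rounded matrices are therefore $(1,T)$-equivalent for all $T$, and \eqref{eq:upper} gives $\|\Phi(X_s)-\Phi(Y_s)\|_\infty=O(s^2)$.

Let $\pi$ attain $\dd(X_s,Y_s)$. For small $s$ it preserves the distance matrix of $X_0$, so it acts on $X_0$ by an isometry. This isometry fixes the barycenter $0$ and preserves norms, so it only changes signs of coordinates. Hence $\pi$ sends $(a,b)$ to $\pm(a,b')$, and sends $(c,-c)$ to $\pm(c,-c)$. The numbers
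$$\|a+c\|-\|a-c\|\qquad\text{and}\qquad\|b+c\|-\|b-c\|$$
are both at least $s$, while their counterparts under $\pi$ have opposite signs. Thus $\dd(X_s,Y_s)\ge s$.
\end{proof}

The second obstruction concerns the depth, and applies to every order.

\begin{theorem}\label{thm:depth}
Let $d\ge2$, $k\ge1$ and $n\ge(k+1)2^{T+2}$. No Lipschitz $k$-WL geometric model of depth $T$ is lower Lipschitz for $\dd$.
\end{theorem}
\begin{proof}
Let $m=\lfloor n/2\rfloor+1$ and let $K\to\infty$. Our point sets lie on a parabola. For $1<i<m$, \emph{column} $i$ of both $X$ and $Y$ consists of the two points $(K^{2i},\pm K^i)$. Column $1$ contains only the point with sign $+$. Column $m$ contains only the point with sign $+$ in $X$, and only the point with sign $-$ in $Y$. If $n$ is odd, we add the origin as column $0$.

The distance between points in columns $1\le i<j$ is $K^{2j}-K^{2i}+O(1)$. Its square is larger by $4K^{i+j}$ for opposite signs than for equal signs, so the distance itself is larger by $(2+o(1))K^{i-j}$.

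Suppose that a permutation has error less than $K^{-1}$. The numbers $K^{2j}-K^{2i}$, $2K^i$ and $K^{2j}$ are pairwise at least $K$ apart. So the permutation preserves the set of columns occupied by each pair of points, and hence the column of each point. It also preserves products of signs in adjacent columns. The points of sign $+$ must then all be sent to points of one sign, which columns $1$ and $m$ make impossible. Therefore $\dd(X,Y)\ge K^{-1}$.

In both distance matrices, replace each entry between non-adjacent columns $i,j\ge1$ by its value for equal signs. This changes the entries by $O(K^{-2})$. By \eqref{eq:upper}, it remains to show that the new matrices are $(k,T)$-equivalent.

For $1\le a<m$, let $\pi_a:X\to Y$ reverse the signs in all columns after $a$. It preserves all entries except those between columns $a$ and $a+1$. For a tuple $v$, consider the columns it meets, together with $1$ and $m$. Let $b$ be the last of these with $b\le a$, let $b'$ be the first with $b'>a$, and call $b'-b$ the \emph{gap} of $v$ at $a$.

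We claim that if this gap is at least $2^{t+1}$, then $v$ and $\pi_av$ have the same color after $t$ rounds. This is clear for $t=0$. Suppose that the gap is at least $2^{t+2}$. Moving $a$ to $\lfloor(b+b')/2\rfloor$ does not change $\pi_av$. After this move, each tuple $(v,j)$ has gap at least $2^{t+1}$ at $a$. By induction, $j\mapsto\pi_aj$ matches the multisets used in round $t+1$, which proves the claim.

Every $k$-tuple has a gap of at least $(m-1)/(k+1)\ge2^{T+1}$ at some $a$. Choose this $a$ as a function of the sequence of columns of $v$. Then $v\mapsto\pi_av$ is a bijection of $k$-tuples which preserves the final colors.
\end{proof}

\section{Bi-Lipschitz point set models}
From now on $k\ge2$. Both of our positive results start by turning closeness of outputs into exact equivalence of nearby matrices. These matrices need not be Euclidean, so completeness theorems do not apply to them.

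\begin{lemma}\label{lem:round}
Let $\Phi$ be $\kappa$-stable, of order $k$ and depth $T$. Suppose $\|\Phi(X)-\Phi(Y)\|_\infty\le\epsilon$ with $\epsilon>0$, and put $\delta=2n^2\kappa^{T+1}\epsilon$. Then there are $(k,T)$-equivalent symmetric non-negative matrices $D,D'$ with zero diagonals which are entrywise within $\delta$ of $D_X,D_Y$, respectively.
\end{lemma}
\begin{proof}
Let $\epsilon_t=\kappa^{T+1-t}\epsilon$. Sort the entries of $D_X$ and $D_Y$ together, cut the list at every gap larger than $\epsilon_0$, and replace each entry by the least member of its part. This defines $D$ and $D'$. Entries move by at most $\delta$, and entries within $\epsilon_0$ of each other become equal.

We claim that $\|c^t_v(X)-c^t_w(Y)\|_\infty\le\epsilon_t$ implies that $v$ in $D$ and $w$ in $D'$ have the same color after $t$ rounds. This holds for $t=0$. If two features in layer $t+1$ are within $\epsilon_{t+1}$, then the inputs of $\psi_t$ are within $\epsilon_t$, and the claim follows by induction. Finally, stability of $\phi$ gives a bijection of tuples under which the last features are within $\epsilon_T$.
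\end{proof}

In particular, $D$ and $D'$ have the same set of entries. To prove lower Lipschitzness, it suffices to find a permutation whose error is at most a constant times $\delta$, since $\dd$ is at most $n^2$ times this error.

\paragraph{Positions} A \emph{position} is a set of at most $k+1$ pairs $(i,i')$, where $i$ indexes $D$ and $i'$ indexes $D'$. It is \emph{$0$-good} if $D(i,j)=D'(i',j')$ for any two of its pairs. It is \emph{$(t+1)$-good} if it is $t$-good and, for each of its subsets $Q$ with at most $k$ pairs, there is a permutation $\sigma$ such that $Q\cup\{(j,\sigma j)\}$ is $t$-good for all $j$. We call $\sigma$ an \emph{extension} of $Q$. Thus, at the cost of one round, we may add to $Q$ a pair with either of its two indices prescribed. We include the proof of the following standard fact.

\begin{lemma}\label{lem:game}
If $D,D'$ are $(k,T)$-equivalent, then the empty position is $T$-good. If $T\ge n^k$, it is $t$-good for every $t$.
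\end{lemma}
\begin{proof}
By the definition, a $0$-good position is $t$-good if and only if all its subsets with at most $k$ pairs are. It follows by induction that two tuples with the same color after $t$ rounds form a $t$-good position: the bijection matching their multisets is an extension. This gives the first statement. For the second, in each of the first $T$ rounds the colors partition the tuples of both matrices into at most $n^k$ classes. Each round refines this partition. So it is unchanged in some round up to $n^k$, and hence in all later rounds. The matrices are then $(k,t)$-equivalent for all $t$.
\end{proof}

\paragraph{Clusters} Let $s_0<\dots<s_L$ be thresholds, with $s_L$ at least the largest entry of $D$. The \emph{clusters of level $\ell$} are the connected components of the graph on $[n]$ with edges $D(i,j)\le s_\ell$. The \emph{children} of a cluster are the clusters of the previous level inside it. This defines a tree with root $[n]$, in which a cluster may have a single child. Clusters of $Y$ are defined from $D'$ with the same thresholds. Diameters and distances of clusters refer to the points of $X$ or $Y$.

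\subsection{Bi-Lipschitz models of small order}

\begin{theorem}\label{thm:main}
Let $k\ge2$ if $d\le3$, and let $k\ge d$ if $d\ge4$. Every stable $k$-WL geometric model of depth $T\ge n^k$ is bi-Lipschitz for $\dd$ on all of $\RR^{d\times n}$.
\end{theorem}

In the proof we give each cluster its own space of approximate coordinate functions, which the WL test determines exactly. We then align the clusters from the root downwards. Each child must respect the coordinates already fixed by its parent, and is free to choose the others.

\begin{proof}
Take $D,D',\delta$ from Lemma~\ref{lem:round}. We write $a\lesssim b$ or $a=O(b)$ for bounds with constants depending only on $n$ and $d$. A position is \emph{good} if it is $t$-good for all $t$. The empty position is good by Lemma~\ref{lem:game}. As there are finitely many permutations, a good position with at most $k$ pairs has an extension for which all the resulting positions are good. We use only such extensions. There are two cases to prove: $k\ge d$, and $(k,d)=(2,3)$.

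\medskip\noindent\textbf{Step 1: Separating the scales.}
Let $\Lambda\ge10$ be a constant depending only on $n,d$, to be fixed in Step 4. The constants obtained before that point do not depend on it. After multiplying $\delta$ by one of $1,\Lambda,\dots,\Lambda^{n^2}$, we may assume that no entry of $D$ lies in $(\delta,\Lambda\delta]$. Let $s_0=\delta$, and let $s_1<\dots<s_L$ be the entries $s>\delta$ for which no entry lies in $(s,10s]$.

Since $D(i,l)\le D(i,j)+D(j,l)+3\delta$, the relation $D(i,j)\le s_\ell$ is transitive. We have:
\begin{itemize}
\item[(S1)] A cluster of level $\ell$ has diameter at most $2s_\ell$, and is at distance at least $9s_\ell$ from all other points.
\item[(S2)] For $\ell\ge1$ we have $s_\ell>\Lambda\delta$, and every entry larger than $s_{\ell-1}$ is at least $\max\{10s_{\ell-1},10^{-n^2}s_\ell\}$.
\end{itemize}
If $C,C'$ are clusters of the same level and a good position contains a pair in $C\times C'$, then its extensions map $C$ onto $C'$.

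\medskip\noindent\textbf{Step 2: Definable matrices.}
Good positions can also be defined between $D$ and itself, and between $D'$ and itself. Since extensions can be composed and inverted, forming a good position is an equivalence relation on the tuples of any fixed length up to $k+1$ in the two matrices. We call its classes \emph{types}. The same types occur in $D$ and in $D'$. For a tuple $v$ of length at most $k$, the type of $v$ determines the multiset of types of $(v,j)$, $j\in[n]$.

An $n\times n$ matrix $A$ is \emph{definable} if $A(i,j)$ depends only on the type of $(i,j)$ in $D$. Its \emph{partner} $A'$ is given by the same function of the type in $D'$. Definable matrices are closed under linear combinations, transposition, entrywise products and matrix products, and these operations commute with taking partners. The same holds for the spectral projection of a symmetric matrix onto the eigenvalues above a positive threshold. Indeed, this projection is given for both $A$ and $A'$ by one polynomial without constant term.

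The indicator matrix $E_\ell$ of the relation $D(i,j)\le s_\ell$ is definable. We write $A_C$ for the $C\times C$ block of $A$. For a cluster $C$, the norm $\|A_C\|_F$ is determined by the type of any point of $C$.

\medskip\noindent\textbf{Step 3: Coordinates on each cluster.}
For a cluster $C$, let $F_C\subseteq\RR^C$ be the space of functions whose value at a point depends only on its type. Define the $C\times[n]$ matrix
$$M_C(i,j)=\frac{D(i,j)^2}{\rho_C(j)},\qquad\text{where}\quad\rho_C(j)=\delta+\max_{i\in C}D(i,j).$$
Note that $\rho_C(j)\ge\max_{i\in C}\|x_i-x_j\|\ge\frac12\diam C$. We construct orthogonal sums $W_C=F_C\oplus V_C\subseteq\RR^C$ with the following properties, where $P_W$ denotes the orthogonal projection onto $W$.
\begin{itemize}
\item[(W1)] $\dim V_C\le d$, and $W_C|_B\subseteq W_B$ for every child $B$ of $C$.
\item[(W2)] $\|(I-P_{W_C})M_C\|\lesssim\delta$.
\item[(W3)] The block diagonal matrix $P^\ell$ formed by the projections $P_{W_C}$ of level $\ell$ is definable. Its partner is the matrix given by the same construction for $Y$.
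\item[(W4)] There is one index $e$, and for each level a definable matrix $J$, such that $h_C:=J(\cdot,e)|_C$ lies in $V_C$ for every $C$ of that level, and $h_C\ne0$ whenever $\dim V_C=d$.
\end{itemize}

At level $0$ take $V_C=0$. Each column of $M_C$ varies by at most $8\delta$, so (W2) holds.

Now let $C$ have level $\ell\ge1$. Let $\widehat W=\bigoplus_BW_B$, where $B$ runs over the children of $C$. This space contains $F_C$. On each child $B$, a column of $M_C$ is a column of $M_B$ times a factor $\rho_B(j)/\rho_C(j)\le1$. Hence $\|(I-P_{\widehat W})M_C\|\lesssim\delta$. Put
$$N=(P_{\widehat W}-P_{F_C})M_C.$$
If $b$ is the barycenter of $C$, then
$$M_C(i,j)=\frac{\|x_i-b\|^2+\|x_j-b\|^2}{\rho_C(j)}+\langle x_i-b,\gamma_j\rangle+O(\delta),\qquad\gamma_j=-\frac{2(x_j-b)}{\rho_C(j)}.$$
Up to an additive constant and an error $O(\delta(\diam C+\delta))$, the function $i\mapsto\|x_i-b\|^2$ is the average of $D(i,l)^2$ over $l\in C$. This average belongs to $F_C$. Consequently
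$$\|N-\Xi\Gamma\|\le\eta,$$
where $\Xi$ is some $|C|\times d$ matrix, $\Gamma$ has columns $\gamma_j$, and $\eta$ is $\delta$ times a positive constant depending only on $n,d,\ell$. Recall that $\ell\le n^2$.

Let $V_C$ be spanned by the left singular vectors of $N$ with singular values above $20\sqrt n\,\eta$. Write $\sv_r$ for the $r$-th largest singular value. Then $\sv_{d+1}(N)\le\eta$ and $W_C\subseteq\widehat W$, which gives (W1). The identity
$$(I-P_{W_C})M_C=(I-P_{\widehat W})M_C+(I-P_{V_C})N$$
gives (W2). The matrices $M_C$ of level $\ell$ stack to a definable matrix, and the projections $P_{F_C}$ form a definable block diagonal matrix. So the matrices $N$ stack to a definable matrix $\mathbf N$. The projections $P_{V_C}$ form a spectral projection of $E_\ell\circ(\mathbf N\mathbf N^T)$, which gives (W3).

To choose $e$, descend from the root, always passing to a child which contains a point farthest from the barycenter of the current cluster. Let $e$ be any point of the last cluster. We claim that $\|\gamma_e\|\ge1/4$ whenever $V_C\ne0$.

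If $e\notin C$, then (S1) gives $\|x_e-b\|\ge7s_\ell$ and $\rho_C(e)\le\|x_e-b\|+4s_\ell$, which suffices. Suppose that $e\in C$. As $V_C\neq0$, the set $C$ is not a cluster of level $0$. At the lowest level at which it is a cluster, it has at least two children, each of diameter at most $\frac14\diam C$ by (S1). A farthest point is at distance at least $\frac12\diam C$ from $b$. So $\|x_e-b\|\ge\frac14\diam C$, while $\rho_C(e)\le2\diam C$. This proves the claim.

Let $J$ be the stack of the matrices $P_{V_C}N$, with $J=0$ at level $0$. Suppose $\dim V_C=d$. Then $\sv_d(\Xi\Gamma)\ge19\sqrt n\,\eta$ and $\|\Gamma\|\le2\sqrt n$, so $\sv_d(\Xi)\ge9\eta$. Also $\|(I-P_{V_C})N\|=\sv_{d+1}(N)\le\eta$. Therefore
$$\|h_C\|\ge\|\Xi\gamma_e\|-2\eta\ge\eta/4>0,$$
which proves (W4).

\medskip\noindent\textbf{Step 4: Admissible bijections.}
Let $\sigma:C\to C'$ be a type-preserving bijection between clusters of level $\ell$. For $f\in\RR^C$, define $\sigma f\in\RR^{C'}$ by $(\sigma f)(\sigma i)=f(i)$. Consider the linear space
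$$\I(\sigma)=\{f\in\RR^C:\ \sigma(A_Cf)=A'_{C'}(\sigma f)\text{ for every definable }A\}.$$
It has three properties.
\begin{itemize}
\item[(I1)] $F_C\subseteq\I(\sigma)$. If $\{(p,p'),(i,\sigma i)\}$ is good for every $i\in C$, then $\I(\sigma)$ also contains $f=G(\cdot,p)|_C$ for every definable $G$. In both cases, $\sigma f$ is the same for all bijections $C\to C'$ satisfying the hypothesis.
\item[(I2)] If $A$ is symmetric and definable, and the range of $A_C$ lies in $\I(\sigma)$, then $A'(\sigma i,\sigma j)=A(i,j)$ for all $i,j\in C$.
\item[(I3)] If $\sigma$ maps a child $B$ onto a child of $C'$, then $\I(\sigma)|_B\subseteq\I(\sigma|_B)$.
\end{itemize}
For (I1), if $f\in F_C$, then $f(i)$ and $(A_Cf)(i)$ are determined by the type of $i$. In the other case $\sigma f=G'(\cdot,p')|_{C'}$, and $A_Cf=((A\circ E_\ell)G)(\cdot,p)|_C$ has the same form as $f$. For (I2), let $\widehat A=\sigma^{-1}A'_{C'}\sigma$. Then $\widehat AA_C=A_C^2$, and $\|\widehat A\|_F=\|A_C\|_F$ by Step 2. Expanding the square gives $\|\widehat A-A_C\|_F^2=0$. For (I3), apply the definition of $\I(\sigma)$ to $A\circ E_{\ell-1}$.

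Fix $e'$ of the same type as $e$. We call $\sigma$ \emph{admissible} if $W_C\subseteq\I(\sigma)$ and the following holds.
\begin{itemize}
\item[(A)] In the case $k\ge d$: there are at most $d$ pairs $(p_a,p_a')$ which, together with any one pair $(i,\sigma i)$, form a good position. Moreover, $W_C$ is spanned by $F_C$ and one function $G_a(\cdot,p_a)|_C$ for each $a$, with $G_a$ definable.
\item[(B)] In the case $(k,d)=(2,3)$: the position $\{(e,e'),(i,\sigma i)\}$ is good for every $i\in C$.
\end{itemize}

Let $\sigma$ be admissible, and let $\pi:C\to C'$ be any bijection with $\pi f=\sigma f$ for all $f\in W_C$. We claim that
\begin{equation}\label{eq:square}
|D(i,j)^2-D'(\pi i,\pi j)^2|\lesssim\delta s_\ell\qquad\text{for }i,j\in C.
\end{equation}
Let $G=P^\ell(D\circ D)P^\ell$. For $j\in C$ we have $\rho_C(j)\le2s_\ell$. So (W2) and symmetry give $\|(D\circ D)_C-G_C\|\lesssim\delta s_\ell$, and likewise for $Y$. By (I2), $\sigma$ carries $G_C$ to $G'_{C'}$. So does $\pi$, because $G_C$ is a linear combination of matrices $ff^T$ with $f\in W_C$. This proves \eqref{eq:square}.

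If exactly one of $D(i,j)$ and $D'(\sigma i,\sigma j)$ exceeded $s_{\ell-1}$, then by (S2) their squares would differ by at least $\frac12 10^{-2n^2}\Lambda\delta s_\ell$. We fix $\Lambda$ so large that this contradicts \eqref{eq:square}. Admissible bijections then map children onto children. In the next two steps we prove the following statement.

\medskip\noindent\emph{Claim. There is an admissible bijection of the roots. If $\sigma:C\to C'$ is admissible, $B$ is a child of $C$ and $B'=\sigma(B)$, then there is an admissible $\tau:B\to B'$ with $\tau f=\sigma f$ for all $f\in U:=W_C|_B$.}

\medskip
We have $F_B\subseteq U\subseteq W_B$, and $U\subseteq\I(\sigma|_B)$ by (I3). Also, $U$ is the range of $S_B$ for the definable matrix $S=P^\ell$. To see this, write $S_C=ZZ^T$ and restrict $Z$ to the rows in $B$. We treat the root at the same time by taking $B=[n]$, $U=F_B$ and $S=P_{F_B}$. For the root, $\sigma$ is an extension of the empty position in case (A), and of $\{(e,e')\}$ in case (B).

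\medskip\noindent\textbf{Step 5: The claim when $k\ge d$.}
Among the pairs in (A), keep a subset whose functions, restricted to $B$, form a basis of $U/F_B$. Complete this to a basis of $W_B/F_B$ using columns $q_1,\dots,q_m$ of $P_{W_B}$. If $m=0$, take $\tau=\sigma|_B$.

Otherwise add the pair $(q_1,\sigma q_1)$ to the kept pairs, which gives a good position by (A). Then add partners for $q_2,\dots,q_m$, one at a time. The resulting good position has at most $\dim V_B\le d\le k$ pairs. Let $\tau:B\to B'$ be the restriction of one of its extensions. By (I1), $\tau$ is admissible, and it agrees with $\sigma$ on $F_B$ and on the functions of the kept pairs. These span $U$.

\medskip\noindent\textbf{Step 6: The claim when $(k,d)=(2,3)$.}
Let $F^+=F_B+\RR h_B$, and let $\Pi$ be its orthogonal complement in $W_B$. By (W4), $\dim\Pi\le2$. Define $\Pi'$ in the same way from $B'$ and $e'$. It has the same dimension, since $\|P_{V_B}\|_F$ and $\|h_B\|$ are determined by the type of $(e,i)$ for any $i\in B$. By (I1), every $\tau:B\to B'$ satisfying (B) agrees with $\sigma$ on $F^+$, and has $F^+\subseteq\I(\tau)$.

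If $U+F^+=W_B$, take $\tau=\sigma|_B$. Otherwise $\Pi\ne0$ and $\dim\big((U+F^+)/F^+\big)\le1$. Let $\one_i$ denote the indicator vector of $i$. If $U\not\subseteq F^+$, choose $p\in B$ with $S_B\one_p\notin F^+$. If $U\subseteq F^+$, choose $p\in B$ with $P_\Pi\one_p\ne0$. In both cases
\begin{equation}\label{eq:U}
U\subseteq F^++\RR\,S_B\one_p .
\end{equation}
Put $p'=\sigma p$. For a definable $A$ and $i\in B$, let
$$v_A(i)=P_\Pi A_B\one_i,$$
and define $v'_A$ on $B'$ using $A'$. We have $P_\Pi=P_{V_B}-h_Bh_B^T/\|h_B\|^2$, where the last term is omitted if $h_B=0$. Hence, for definable $A$ and $G$, the inner product $\langle v_A(i),v_G(j)\rangle$ is determined by the type of $(e,i,j)$, in the same way for $X$ and $Y$.

Call $A$ \emph{generic} if $v_A(p)\ne0$ and the vectors $v_A(i)$ span $\Pi$. The second condition holds for the projection matrix in (W3) of the level of $B$. The first holds for that matrix or for $S$. Each condition fails only on a proper algebraic subset, so generic matrices are dense in the space of definable matrices.

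\smallskip\noindent\textbf{Step 6(a): Aligning one generic configuration.}
Fix a generic $A$, and let $\sigma_p$ be an extension of $\{(e,e'),(p,p')\}$. If $\dim\Pi=1$, put $(q,q')=(p,p')$. If $\dim\Pi=2$, consider the vectors $v_A(i)$ outside the line $\RR v_A(p)$. Let $v_A(q)$ be one making the smallest angle with $v_A(p)$, and put $q'=\sigma_pq$.

The position $\{(e,e'),(p,p'),(q,q')\}$ is good. So there is a unique linear isometry $R:\Pi\to\Pi'$ with $Rv_G(p)=v'_G(p')$ and $Rv_G(q)=v'_G(q')$ for all definable $G$. It depends on $A$ only through $(q,q')$. We show that some $\tau:B\to B'$ satisfies (B) and
\begin{equation}\label{eq:align}
v'_A(\tau i)=Rv_A(i)\qquad\text{for all }i\in B.
\end{equation}

If $\dim\Pi=1$, take $\tau=\sigma_p|_B$. If $\dim\Pi=2$, fix a type $\theta$, and for $w\in\Pi$ let
\begin{align*}
\nu(w)={}&\#\{i\in B:(e,i)\text{ has type }\theta,\ v_A(i)=w\}\\
&-\#\{i'\in B':(e',i')\text{ has type }\theta,\ v'_A(i')=Rw\}.
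\end{align*}
Let $r_p,r_q$ be the reflections in the lines $\RR v_A(p)$ and $\RR v_A(q)$. The vector $R^{-1}v'_A(\sigma_pi)$ has the same norm as $v_A(i)$, and the same inner product with $v_A(p)$. It therefore equals $v_A(i)$ or $r_pv_A(i)$. This gives $\nu(r_pw)=-\nu(w)$. An extension of $\{(e,e'),(q,q')\}$ similarly gives $\nu(r_qw)=-\nu(w)$.

In particular, $\nu$ vanishes on both lines. It also vanishes on the open sector between $v_A(p)$ and $v_A(q)$, by the choice of $q$ and because $\sigma_p$ preserves angles with $v_A(p)$. Repeated reflections of the closed sector cover the plane. Thus $\nu=0$ for every $\theta$, and the required $\tau$ exists.

\smallskip\noindent\textbf{Step 6(b): Aligning all configurations at once.}
Only finitely many pairs $(R,\tau)$ arise in Step 6(a). For each of them, the matrices $A$ satisfying \eqref{eq:align} form a linear subspace. These finitely many subspaces cover a dense set, so one pair $(R,\tau)$ satisfies \eqref{eq:align} for every definable $A$.

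Let $i_0=\tau^{-1}p'$. Then $(e,i_0)$ and $(e,p)$ have the same type, and $v_A(i_0)=v_A(p)$ for all $A$. After exchanging the images of $i_0$ and $p$, we may therefore assume that $\tau p=p'$.

For $f\in\Pi$, taking inner products in \eqref{eq:align} gives
$$(A_B^Tf)(i)=\langle f,v_A(i)\rangle=\langle Rf,v'_A(\tau i)\rangle=\big((A'_{B'})^TRf\big)(\tau i).$$
Choosing $A$ with $A_B=P_{W_B}$ shows that $\tau f=Rf$. The identity for all $A$ then says that $f\in\I(\tau)$. Hence $W_B\subseteq\I(\tau)$, and $\tau$ is admissible. Finally, (I2) applies to $S$ for both $\tau$ and $\sigma|_B$, so
$$\tau(S_B\one_p)=S'_{B'}\one_{p'}=\sigma(S_B\one_p).$$
By \eqref{eq:U}, the two bijections agree on $U$. This proves the claim.

\medskip\noindent\textbf{Step 7: The permutation.}
Apply the claim from the root downwards to get an admissible $\sigma_C$ for every cluster $C$. Let $\pi$ be the union of the bijections of level $0$. By (W1) and induction from level $0$ upwards, $\pi(C)=\sigma_C(C)$ and $\pi f=\sigma_Cf$ for all $f\in W_C$. So \eqref{eq:square} holds for $\pi$ on every cluster.

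Given $i,j$, let $\ell$ be the lowest level at which they share a cluster. If $\ell=0$, then $D(i,j)$ and $D'(\pi i,\pi j)$ are both at most $\delta$. Otherwise $D(i,j)\ge10^{-n^2}s_\ell$ by (S2). Dividing \eqref{eq:square} by $D(i,j)+D'(\pi i,\pi j)$ gives $|D(i,j)-D'(\pi i,\pi j)|\lesssim\delta$. Thus $\pi$ has error $O(\delta)$. Together with \eqref{eq:upper}, this proves the theorem.
\end{proof}

\begin{corollary}
For $d=2$ and $d=3$, the least order of Lipschitz WL geometric models which can be bi-Lipschitz for $\dd$ for every $n$ is exactly $2$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:order} and~\ref{thm:main} with Proposition~\ref{prop:size}.
\end{proof}

\begin{corollary}
Every model as in Theorem~\ref{thm:main} satisfies
$$c\,\dg(X,Y)^2\le\|\Phi(X)-\Phi(Y)\|_\infty\le C\,\dg(X,Y)$$
on point sets in the unit ball, for some $c,C>0$. For $n\ge3$ and $d\ge2$, no Lipschitz WL geometric model satisfies the left inequality with a smaller exponent.
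\end{corollary}
\begin{proof}
This follows from Theorem~\ref{thm:main}, from \eqref{eq:upper}, and from \eqref{eq:holder} and its sharpness.
\end{proof}

\subsection{Bi-Lipschitz models of logarithmic depth}
With a larger order we can match the lower bound of Theorem~\ref{thm:depth} and also bound the distortion. We split the point set into balanced pieces, and use $O(d)$ pairs of points to control all distances between different pieces.

\begin{theorem}\label{thm:log}
Let $k\ge7d+11$ and $T\ge(6d+17)\lceil\log_2n\rceil+2$. Every $\kappa$-stable $k$-WL geometric model of depth $T$ is bi-Lipschitz for $\dd$ on $\RR^{d\times n}$, with distortion at most $\kappa^{2T+2}(nd)^{O(\log n)}$.
\end{theorem}

\begin{proof}
Take $D,D',\delta$ from Lemma~\ref{lem:round}. By \eqref{eq:upper}, it suffices to find a permutation with error at most $(nd)^{O(\log n)}\delta$. In this proof, $\lesssim$ hides a factor $(nd)^{O(1)}$ with an absolute exponent.

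We use the following fact repeatedly. A finite family in a vector space of dimension $m$ has a subfamily of size at most $m$, such that every member is a combination of the subfamily with coefficients in $[-1,1]$. To see this, choose a basis of its span of maximal volume and apply Cramer's rule. We call such a subfamily a \emph{bounded basis}.

\medskip\noindent\textbf{Step 1: Clusters.}
Let $s_0=2\delta$, and let $s_1<\dots<s_L$ be all entries larger than $s_0$. A cluster of level $\ell$ has diameter at most $2ns_\ell$. Its distance from the other points, and the distances between its children, are at least $s_\ell/2\ge\delta$.

Let $\lambda=\lceil\log_2n\rceil$. In a $t$-good position, two indices are joined by a path of at most $2^t$ edges in a threshold graph if and only if their partners are. This follows by induction, by adding the midpoint of the path. So $\lambda$-good positions preserve the relation of lying in the same cluster of a given level. Using one more round, the two indices of a pair in a $(\lambda+1)$-good position lie in clusters of equal size at every level. All positions below will be $(\lambda+1)$-good.

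\medskip\noindent\textbf{Step 2: The inductive statement.}
For pairs $u=(i,i')$ and $z=(j,j')$, let
$$\Delta(u,z)=\|x_i-x_j\|^2-\|y_{i'}-y_{j'}\|^2.$$
If $u$ and $z$ belong to a $0$-good position, then
\begin{equation}\label{eq:Delta}
|\Delta(u,z)|\le4\delta(\|x_i-x_j\|+\delta).
\end{equation}

A \emph{region} is a set $S=O\setminus H$, where $O$ is a cluster and the \emph{hole} $H$ is empty, or $O$ itself, or a descendant of $O$. It comes with a position $Q$ and an \emph{anchor} $(p,p')\in Q$. We require $p\in H$ if $H\ne\emptyset$, and $p\in O$ otherwise. The clusters of the same levels containing $p'$ define $S'=O'\setminus H'$. Extensions of positions containing the anchor map $S$ onto $S'$.

Some pairs $z=(j,j')\in Q$ are designated as \emph{probes}. Each probe has a weight function on $S$ satisfying $\omega_z(i)\ge\|x_i-x_j\|+\delta$. The weight is either \emph{constant}, $\omega_z(i)=c_z$, or \emph{radial}, $\omega_z(i)=c_z\|x_i-x_p\|$. Radial weights are allowed only if $H\ne\emptyset$. We recursively construct a bijection $\pi:S\to S'$ with error at most $K\delta$ such that
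\begin{equation}\label{eq:probe}
|\Delta((i,\pi i),z)|\le K\delta\,\omega_z(i)\qquad\text{for every }i\in S\text{ and every probe }z.
\end{equation}
We will show that $K$ grows by a factor $(nd)^{O(1)}$ at each level of the recursion.

The functions $\Delta(\cdot,z)/c_z$ lie in a space of dimension at most $2d+2$, spanned by $1$, $\|x_i\|^2-\|y_{i'}\|^2$ and the coordinates of $x_i$ and $y_{i'}$. Keep a bounded basis of the constant probes, a bounded basis of the radial probes, and the anchor. Discard all other pairs, so that $|Q|\le4d+5$. If \eqref{eq:probe} holds for the kept probes, it holds for all the original ones with $K$ multiplied by $2d+2$.

The recursion stops when $|S|\le1$ or $S$ is a cluster of level $0$. In these cases an extension of $Q$ works with $K=4n$, by \eqref{eq:Delta}.

\medskip\noindent\textbf{Step 3: Splitting a region.}
If $H\ne\emptyset$, let $C$ be the lowest ancestor of $H$ with $|C\setminus H|>|S|/2$. If $H=\emptyset$, let $C\subseteq O$ be a cluster of lowest level with $|C|>|S|/2$, and replace the anchor by a new pair $(p,p')$ with $p\in C$. Let $\ell$ be the level of $C$, and let $C'$ be the cluster of that level containing $p'$.

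The \emph{pieces} of $S$ are $O\setminus C$ and the sets $B\setminus H$ for the children $B$ of $C$. If $\ell=0$, the set $C$ itself is a piece instead. Apart from clusters of level $0$, a piece can have more than $|S|/2$ points only if $S$ has a hole and the piece does not. So the recursion has depth at most $2\lambda$.

Let $\xi(x)=(1,x,\|x\|^2)\in\RR^{d+2}$. Add three families to $Q$, each of at most $d+2$ pairs:
\begin{itemize}
\item pairs $e_a$, whose first indices give a bounded basis of $\{\xi(x_i):i\in C\}$;
\item pairs $f_b$, whose second indices give a bounded basis of $\{\xi(y_j):j\in C'\}$;
\item pairs $g_b$, whose second indices give a bounded basis of $\{\xi(y_j)/\|y_j-y_{p'}\|:j\in O'\setminus C'\}$.
\end{itemize}
Let $w_b$ be the distance from $y_{p'}$ to the point of $Y$ in $g_b$.

Now $|Q|\le7d+11\le k$, so $Q$ has an extension $\sigma$. If $\sigma$ sends a point of a child $B$ into a child $B'$ of $C'$, then $|B|=|B'|$. The matrix with entries $|\sigma(B)\cap B'|/|B|$ is therefore doubly stochastic, and its support contains a perfect matching of the children. The child containing $p$ is matched with the child containing $p'$ and keeps the anchor, as does $O\setminus C$. Every other matched pair $B,B'$ adds a pair $(i,\sigma i)\in B\times B'$ to its own copy of $Q$, as its anchor.

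Each piece inherits the kept probes. On a child not containing $p$, we replace a radial weight $c_z\|x_i-x_p\|$ by the constant $2ns_\ell c_z$, which is at most $4n$ times larger. We also add new probes. The piece $O\setminus C$ gets the $e_a$, with weight $(4n+2)\|x_i-x_p\|$. The pieces inside $C$ get the $e_a$ and $f_b$ with weight $3ns_\ell$, and the $g_b$ with weight $(4n+4)w_b$. These are valid weights by Step 1.

Apply the recursion to each piece, and let $\pi$ be the union of the resulting bijections. If these have constant $K$, then $\pi$ satisfies \eqref{eq:probe} for the kept probes with constant $4nK$.

\medskip\noindent\textbf{Step 4: Distances between pieces.}
Let $u=(i,\pi i)$ and $z=(j,\pi j)$ come from different pieces, with $i\in C$. Write $\xi(x_i)$ as a combination of the vectors $\xi$ of the $X$-points of the $e_a$, with coefficients $|\alpha_a|\le1$. Suppose that $\xi(y_{\pi j})$ is a combination of the vectors $\xi$ of the $Y$-points of some pairs $h_b$, with coefficients $\mu_b$. Then
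\begin{equation}\label{eq:cross}
\Delta(u,z)=\sum_a\alpha_a\Delta(e_a,z)+\sum_b\mu_b\Delta(u,h_b)-\sum_{a,b}\alpha_a\mu_b\Delta(e_a,h_b).
\end{equation}
Indeed, $\|x-\tilde x\|^2$ is bilinear in $\xi(x)$ and $\xi(\tilde x)$. In the $X$-terms on the right, the first sum gives $\|x_i-x_j\|^2$ and the other two cancel. In the $Y$-terms, the second sum gives $\|y_{\pi i}-y_{\pi j}\|^2$ and the other two cancel.

We bound the first two sums by \eqref{eq:probe} for the pieces, and the third by \eqref{eq:Delta}. If $j\in C$, take $h_b=f_b$ and $|\mu_b|\le1$. Then
$$|\Delta(u,z)|\lesssim K\delta s_\ell\lesssim K\delta\|x_i-x_j\|.$$
If $j\notin C$, take $h_b=g_b$ and $|\mu_b|\le\|y_{\pi j}-y_{p'}\|/w_b$. Then, by Step 1,
$$|\Delta(u,z)|\lesssim K\delta\big(\|x_j-x_p\|+\|y_{\pi j}-y_{p'}\|\big)\lesssim K\delta\big(\|x_i-x_j\|+\|y_{\pi i}-y_{\pi j}\|\big).$$
In both cases, dividing by $\|x_i-x_j\|+\|y_{\pi i}-y_{\pi j}\|$ shows that the error of $\pi$ is $\lesssim K\delta$. This completes the inductive step.

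We start with $S=[n]$ and no probes. Any pair from two tuples of equal final color is a $T$-good anchor, by the proof of Lemma~\ref{lem:game}. Each level of the recursion uses at most $3d+8$ rounds, and the base case uses one. At least $T-2\lambda(3d+8)-1\ge\lambda+1$ rounds always remain, as required in Step 1. The final constant is $K=(nd)^{O(\lambda)}$.
\end{proof}

\begin{corollary}
Fix $d\ge2$ and $k\ge7d+11$. The least depth of a Lipschitz $k$-WL geometric model which is bi-Lipschitz for $\dd$ is $\Theta(\log n)$. There is such a model which has distortion $n^{O(\log n)}$ and is evaluated in $n^{O(1)}$ arithmetic operations and comparisons from the distance matrix.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:depth} and~\ref{thm:log} with Proposition~\ref{prop:size}.
\end{proof}

Three questions remain open. We do not know whether order $2$ and logarithmic depth can be achieved together in $\RR^3$. We do not know the minimal order for $d\ge4$. Finally, the constants in Theorem~\ref{thm:main} grow very quickly with $n$, and those in Theorem~\ref{thm:log} are quasi-polynomial. We do not know whether a model of polynomial size can have polynomial distortion.

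\appendix
\section{Stable models of polynomial size}\label{app}
A bi-Lipschitz map on all multisets of $n$ vectors multiplies the feature dimension by at least $n$. Stacking such maps would give a width exponential in the depth. We avoid this by using the fact that all features are functions of only $n^2$ numbers.

\begin{proposition}\label{prop:size}
Fix $k$. For all $n\ge2$ and $T\ge1$ there is a $\kappa$-stable $k$-WL geometric model of depth $T$ for which $\kappa$, the feature dimension and the number of operations are polynomial in $n$ and $T$.
\end{proposition}
\begin{proof}
The sorting embedding $\beta$ of \cite{balan} projects a multiset of $N$ vectors in $\RR^r$ onto several directions and sorts each projection. By \cite{sorting}, polynomially many directions in $N$ and $r$ can be chosen so that $\beta$ is bi-Lipschitz, with distortion polynomial in $N$, from the Frobenius distance modulo permutations to the Euclidean distance. After rescaling, it is bi-Lipschitz from $\mathcal W_\infty$ to $\|\cdot\|_\infty$, with the upper constant and the inverse of the lower constant polynomial in $N$ and $r$.

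Following the sketching idea of \cite{sorting}, take $\psi_t(c,S)=G_t(c,\beta(S))$ and $\phi(S)=G_T\beta(S)$. Here $G_0,\dots,G_T$ are matrices with $m$ rows, chosen in this order.

All features are continuous piecewise linear functions of $D$, which ranges over a space of dimension at most $n^2$. On a polyhedral cell where the previous features are linear, the next sorting step becomes linear once the outcomes of $H=\mathrm{poly}(n,m)$ linear comparisons are fixed. This cuts the cell into at most $(H+1)^{n^2}$ closed cells. Hence the differences of any two vectors to which $G_t$ is applied lie in a union of at most
$$M=n^{2k}(H+1)^{2n^2(T+1)}$$
linear subspaces, each of dimension at most $2n^2$.

By the standard singular value bounds for Gaussian matrices and a union bound, a normalized Gaussian matrix with $m\ge C(n^2+\log M)$ rows has, with positive probability, both of the following properties. It preserves norms up to a factor of $2$ on all these subspaces, and its operator norm is polynomial in its dimensions. Since $\log M=O(n^2T\log(nm))$, the condition on $m$ is met by some $m=O(n^2T\log(nT))$. Choosing each $G_t$ in this way proves the proposition.
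\end{proof}

\end{document}
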